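# A Short Convergence Proof for DP-FedNew Using Descent of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedNew is a differentially private federated learning method that approximates the Newton direction with one noisy ADMM step per round. Its convergence theorem, due to Krouka, Koskela and Kulkarni, says that the approximation error returns infinitely often to the level of the added noise. The existing proof follows the moving solution of the inner problem and imports a long computation from the non-private analysis. In this paper we give a short, self-contained proof using a Lyapunov function in which that solution does not appear. The proof recovers the original bound under weaker assumptions, and improves it by a factor equal to the number of users.

## Keywords

Differential Privacy, Federated Learning, ADMM, Newton's Method, Lyapunov Functions

## 1 Introduction

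Newton-type methods are expensive in federated learning (FL), since forming the Newton direction requires the Hessians of all users. The FedNew method of Elgabli et al. [3] avoids sending them by approximating the direction with a single step of the alternating direction method of multipliers (ADMM). Krouka et al. [7] add Gaussian noise to obtain differential privacy (DP). Their main theorem [7, Theorems 8 and 27] states that the resulting method, DP-FedNew, is stable.

The goal of this work is a simpler proof of that theorem. The proof in [7] uses the Lyapunov function of [3], which measures the distance to the primal and dual solutions of the current inner problem. These solutions change in every round. The central inequality [7, Lemma 25] therefore has to relate two different inner problems. It needs two special assumptions, and its derivation is deferred to that of [3, Lemma 2].

Several other works study related iterations. Cao and Liu [1] and Simonetto [10] bound the tracking error of ADMM for time-varying problems in terms of the drift of the problem. Cyffers et al. [2] analyze private ADMM as a noisy fixed-point iteration. Ghalkha et al. [5] learn the Newton direction in a decentralized network, and Koskela et al. [6] analyze private FL with a fixed low-rank preconditioner. We are not aware of another proof of the theorem of [7].

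Our observation is that the inner solution need not be followed at all. The average of the local updates already bounds the error of the current round, and every term in this bound can be telescoped. The Lyapunov function that results adds the loss to the squared error of locally stored gradient estimates. This is a known pattern, which we take from analyses such as that of EF21 by Richtárik et al. [9]. The last step is the classical drift argument of Foster [4].

**Our Contributions.**

- We prove the main theorem of [7] from two elementary inequalities and the descent lemma for smooth functions. No result of [3] or [7] is used.
- We drop the assumption on the iterates made in [7] and weaken its Lipschitz condition to ordinary smoothness. This matters because, as printed, that condition admits only affine losses and conflicts with the accompanying parameter condition. Our assumptions hold for linear and logistic regression.
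- For the noise level used by the algorithm, our bound is $n$ times smaller than the original one, where $n$ is the number of users.

## 2 Background

### 2.1 Averages and Deviations

For a tuple $u=(u_1,\dots,u_n)$ of vectors in $\mathbb R^d$, let $\bar u=\frac1n\sum_i u_i$ and $u^\perp=(u_i-\bar u)_{i\in[n]}$. We use the averaged inner product $\langle u,v\rangle=\frac1n\sum_i u_i^Tv_i$ and identify a vector of $\mathbb R^d$ with the corresponding constant tuple. Then
$$\|u\|^2=\|\bar u\|^2+\|u^\perp\|^2 .$$
For matrices $H_1,\dots,H_n$ we write $Hu=(H_iu_i)_{i\in[n]}$ and $\bar H=\frac1n\sum_iH_i$.

### 2.2 Descent Lemma

If $f:\mathbb R^d\to\mathbb R$ has an $M$-Lipschitz gradient, then for all $\theta,v\in\mathbb R^d$ [8, Lemma 1.2.3],
$$f(\theta+v)\le f(\theta)+\langle\nabla f(\theta),v\rangle+\tfrac M2\|v\|^2. \tag{2.1}$$

## 3 DP-FedNew

Let $f_i$ be the loss of user $i$ and $f=\frac1n\sum_if_i$. Fix $\alpha,\rho,\eta>0$ and set $\gamma=\alpha+\rho$. In round $k\ge1$, user $i$ computes $g_i^k=\nabla f_i(\theta^k)$ and a symmetric positive semidefinite matrix $H_i^k=H_i(\theta^k)$, which is the Hessian or an approximation of it. As in [7, Section 5.1], we analyze the iteration without clipping and with sensitivity $C=1$:
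$$
\begin{aligned}
(H_i^k+\gamma I)\,x_i^k&=g_i^k-\lambda_i^{k-1}+\rho y^{k-1},\\
y^k&=\bar x^k+\bar\xi^k,\\
\lambda_i^k&=\lambda_i^{k-1}+\rho\,(x_i^k+\xi_i^k-y^k),\\
\theta^{k+1}&=\theta^k-\eta y^k .
\end{aligned}\tag{3.1}
$$
The initial values $\theta^1,y^0,\lambda^0$ are deterministic and $\bar\lambda^0=0$. Hence $\bar\lambda^k=0$ for all $k$.

The noise vectors $\xi_i^k\sim\mathcal N(0,\tau^2I_d)$ are independent. The algorithm of [7] has $\tau^2=\sigma^2/n$, whereas the proof of [7, Lemma 23] uses $\tau^2=\sigma^2$. We keep $\tau$ general to cover both. We denote by $\mathbb E_k$ the expectation over the noise of round $k$ given the earlier rounds, and set
$$\nu=\mathbb E\|\bar\xi^k\|^2=\tau^2d/n .$$

The vector $y^k$ approximates the solution of the inner problem, which is the damped Newton direction
$$y^{k,*}=(\bar H^k+\alpha I)^{-1}\bar g^k. \tag{3.2}$$

## 4 Convergence Analysis

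### 4.1 The Theorem of Krouka et al. [7]

Let $\sigma>0$. The theorem states that, for a constant $\beta_2>0$, every $k$ admits an $\ell>k$ with
$$\mathbb E_\ell\|y^\ell-y^{\ell,*}\|^2\le\frac{\sigma^2(\alpha+\rho)d}{n\beta_2}. \tag{4.1}$$
Its restatement [7, Theorem 27] omits the expectation. With $Q_i(\theta,y)=\frac12y^T(H_i(\theta)+\alpha I)y-y^T\nabla f_i(\theta)$, the assumptions (F.1) and (F.12) of [7] are
$$\|\nabla_yQ_i(\theta_1,y_1)-\nabla_yQ_i(\theta_2,y_2)\|\le L_q\|y_1-y_2\|, \tag{4.2}$$
$$\mathbb E_k\|y^k-y^{k-1}\|^2\le\mathbb E_k\|y^k-y^{k,*}\|^2. \tag{4.3}$$
The constant $\beta_2$ comes from the parameter condition of [3, Lemma 2] (see also [7, Lemma 25]):
$$\beta_1+\beta_2\le\alpha-2.5\rho-8nL_q^2/\rho,\qquad \beta_1,\beta_2>0. \tag{4.4}$$

Condition (4.2) is stronger than it appears. Taking $y_1=y_2$ shows that $\nabla f_i$ and $H_i$ do not depend on $\theta$. Taking $\theta_1=\theta_2$ gives $\|H_i+\alpha I\|_2\le L_q$, so $L_q\ge\alpha$ and the upper bound in (4.4) is negative. A proof that exploited this conflict would say nothing about the algorithm. We work instead with the following weaker assumption.

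### 4.2 Analysis Using Descent of the Loss

**Assumption 1.** *The function $f$ is bounded below, and there is an $L\ge0$ such that each $\eta\nabla f_i$ is $L$-Lipschitz and $0\preceq H_i^k\preceq LI$ for all $i,k$. With $\kappa=nL^2/\rho$, the constant $\beta_2$ satisfies*
$$0<\beta_2\le\alpha-2.5\rho-8\kappa. \tag{4.5}$$

Linear and logistic regression satisfy this for all large enough $\alpha$, with either exact Hessians or feature covariance matrices. Corollary 6 shows that the setting of [7] reduces to it.

For a fixed round $k$, write
$$m=\bar x^k,\qquad p=(x^k)^\perp,\qquad e=m-y^{k,*},\qquad S=\|m\|^2+\|e\|^2 .$$
These quantities are determined before the noise of round $k$ is drawn. Since $y^k=m+\bar\xi^k$,
$$\mathbb E_k\|y^k\|^2=\|m\|^2+\nu\le S+\nu,\qquad \mathbb E_k\|y^k-y^{k,*}\|^2=\|e\|^2+\nu\le S+\nu. \tag{4.6}$$

We split the first line of (3.1) into its average and its deviation from the average. The average bounds $S$.

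**Lemma 2.** *Under Assumption 1,*
$$\Big(\alpha-\frac\rho2-4\kappa\Big)S\le\langle\bar g^k,m\rangle+\frac\rho2\|y^{k-1}\|^2+\frac{\rho}{8n}\|p\|^2 .$$

The deviation controls the disagreement $p$ between the users.

**Lemma 3.** *Let $q^k=\frac1\gamma(g^k-\lambda^{k-1})^\perp$. Under Assumption 1,*
$$\frac\gamma\rho\big(\|q^{k+1}\|^2-\|q^k\|^2\big)\le-\frac14\|p\|^2+\frac{L^2}{\rho^2}\big(\|m\|^2+3\|y^k\|^2\big)+3\|\xi^k\|^2 .$$

Our Lyapunov function has one term for each term on the right-hand side of Lemma 2.

**Lemma 4.** *Let*
$$V_k=\frac{f(\theta^k)-\inf f}{\eta}+\frac\rho2\|y^{k-1}\|^2+\frac{\gamma}{2n}\|q^k\|^2 .$$
*Under Assumption 1,*
$$\mathbb E_k\big[V_{k+1}+\beta_2\|y^k-y^{k,*}\|^2\big]\le V_k+\alpha\nu .$$

The main result follows from Lemma 4. It holds with the full expectation, with the conditional expectation, and with no expectation.

**Theorem 5.** *Let Assumption 1 hold, let $\tau>0$, and set $X_\ell=\|y^\ell-y^{\ell,*}\|^2$. For every $T\ge1$,*
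$$\frac1T\sum_{\ell=1}^T\mathbb EX_\ell\le\frac{\tau^2\alpha d}{n\beta_2}+\frac{V_1}{\beta_2T}. \tag{4.7}$$
*Moreover, let $(Z_\ell)$ be any of the sequences $(\mathbb EX_\ell)$, $(\mathbb E_\ell X_\ell)$ and $(X_\ell)$. With probability one, for every $k$ there is an $\ell>k$ such that*
$$Z_\ell\le\frac{\tau^2(\alpha+\rho)d}{n\beta_2}. \tag{4.8}$$

For $\tau^2=\sigma^2$, the bound (4.8) is exactly that of (4.1). For $\tau^2=\sigma^2/n$ it is $n$ times smaller.

It remains to match the hypotheses. Case (a) below is the theorem of [7]. Since [7] only asks for some $\beta_2>0$, case (b) also covers the reading in which (4.4) is not imposed. Neither case uses (4.3) or the conflict noted in Section 4.1.

**Corollary 6.** *Let $\tau>0$ and assume (4.2). The conclusion (4.8) holds in each of the following cases:*

*(a) condition (4.4) holds;*

*(b) the matrices $H_i^k$ are the exact Hessians and $0<\beta_2\le\alpha$.*

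**Remark 7.** By (4.6), $\mathbb EX_\ell\ge\tau^2d/n$ in every round. The limit of the bound (4.7) as $T\to\infty$ is therefore tight up to the factor $\alpha/\beta_2$.

## 5 Concluding Remarks

We have proved the stability theorem for DP-FedNew without comparing the inner problems of different rounds. As a result, the proof needs no optimal dual variables, no assumption on the iterates, and no continuity of the Hessian approximations.

Two limitations are shared with [7]. The analysis does not model clipping, and (4.5) requires a damping parameter $\alpha$ that is large compared to the curvature. The small values of $\alpha$ that perform well in the experiments of [7] are not covered.

## A Proof of Lemma 2 (Average of the Local Updates)

Average the first line of (3.1), using $x^k=m+p$ and $\bar\lambda^{k-1}=0$. Together with (3.2), this gives three expressions for one vector:
$$b:=(\bar H^k+\alpha I)e=(\bar H^k+\alpha I)m-\bar g^k=\rho(y^{k-1}-m)-\overline{H^kp}.$$
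Take the inner product of the first expression with $e$ and of the second with $m$, and add. Since $\bar H^k\succeq0$, we get, with $w=m+e$,
$$\alpha S\le\langle\bar g^k,m\rangle+\langle b,w\rangle .$$
We bound $\langle b,w\rangle$ using the third expression. By Young's inequality,
$$2\langle y^{k-1}-m,w\rangle\le\|y^{k-1}\|^2+\|w\|^2-2\langle m,w\rangle=\|y^{k-1}\|^2+\|e\|^2-\|m\|^2\le\|y^{k-1}\|^2+S,$$
and, since $\|w\|^2\le2S$,
$$-\langle\overline{H^kp},w\rangle\le L\|p\|\|w\|\le\frac\rho{8n}\|p\|^2+2\kappa\|w\|^2\le\frac\rho{8n}\|p\|^2+4\kappa S .$$
Substituting these two bounds gives the claim. □

## B Proof of Lemma 3 (Deviation of the Local Updates)

Let $h=H^kx^k/\gamma$ and $\Delta=g^{k+1}-g^k$, so that $\|\Delta\|\le L\|y^k\|$. The first and third lines of (3.1) give
$$q^k=p+h^\perp,\qquad \lambda^k-\lambda^{k-1}=\rho\big(p+(\xi^k)^\perp\big).$$
Hence $\gamma q^{k+1}=\gamma q^k+\Delta^\perp-\rho p-\rho(\xi^k)^\perp$. Eliminating $p$ expresses $q^{k+1}$ as a convex combination:
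$$q^{k+1}=\frac\alpha\gamma\,q^k+\frac\rho\gamma\,\big(h+\Delta/\rho-\xi^k\big)^\perp .$$
By convexity of the squared norm,
$$\frac\gamma\rho\big(\|q^{k+1}\|^2-\|q^k\|^2\big)\le-\|q^k\|^2+3\|h\|^2+\frac{3L^2}{\rho^2}\|y^k\|^2+3\|\xi^k\|^2 .$$
It remains to bound the first two terms on the right. Condition (4.5) gives $\gamma\ge2\rho$ and $\gamma\ge\rho+4L^2/\rho\ge4L$. Since $\|p\|^2\le2\|q^k\|^2+2\|h\|^2$ and $\|h\|^2\le\frac{L^2}{\gamma^2}(\|p\|^2+\|m\|^2)$, we have
$$-\|q^k\|^2+3\|h\|^2\le-\frac12\|p\|^2+4\|h\|^2\le-\frac14\|p\|^2+\frac{L^2}{\rho^2}\|m\|^2 .\qquad\square$$

## C Proof of Lemma 4 (Lyapunov Inequality)

We bound the change of each term of $V_k$, using (4.6) throughout. The first line below is (2.1) with $M=L/\eta$. The third is Lemma 3 multiplied by $\rho/(2n)$, with $\mathbb E_k\|\xi^k\|^2=n\nu$ and $L^2/(n\rho)\le\kappa$.
$$
\begin{aligned}
\tfrac1\eta\,\mathbb E_k\big[f(\theta^{k+1})-f(\theta^k)\big]&\le-\langle\bar g^k,m\rangle+\tfrac L2(S+\nu),\\
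\tfrac\rho2\,\mathbb E_k\big[\|y^k\|^2-\|y^{k-1}\|^2\big]&\le-\tfrac\rho2\|y^{k-1}\|^2+\tfrac\rho2(S+\nu),\\
\tfrac\gamma{2n}\,\mathbb E_k\big[\|q^{k+1}\|^2-\|q^k\|^2\big]&\le-\tfrac\rho{8n}\|p\|^2+2\kappa(S+\nu)+1.5\rho\nu .
\end{aligned}
$$
Add the three lines and apply Lemma 2 to the sum of the first terms on the right. Since $L/2\le\rho/2+\kappa$,
$$\mathbb E_kV_{k+1}-V_k\le-(\alpha-1.5\rho-7\kappa)S+(2.5\rho+3\kappa)\nu .$$
By (4.5), the right-hand side is at most $-\beta_2(S+\nu)+\alpha\nu$. The claim now follows from (4.6). □

## D Proof of Theorem 5

We use only that $V_\ell\ge0$, that $V_1$ is a finite constant, and that
$$\mathbb E_\ell[V_{\ell+1}+\beta_2X_\ell]\le V_\ell+a\nu\quad\text{for a constant }a<\gamma. \tag{D.1}$$
Lemma 4 gives this with $a=\alpha$. By induction, $V_\ell$ and $X_\ell$ are integrable. Taking expectations and summing over $\ell\le T$ gives (4.7).

For (4.8), fix $k\ge0$. For $\ell>k$, let $A_\ell$ be the event that $\beta_2Z_j>\gamma\nu$ for all $j$ with $k<j<\ell$. This event is determined before the noise of round $\ell$ is drawn, and it is non-random when $Z_j=\mathbb EX_j$. So $\mathbb E[1_{A_\ell}Z_\ell]=\mathbb E[1_{A_\ell}X_\ell]$ for all three sequences.

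Let $u_\ell=\mathbb E[1_{A_\ell}(V_\ell+\gamma\nu)]\ge0$. Since $A_{\ell+1}\subseteq A_\ell$ and $\gamma\nu<\beta_2Z_\ell$ on $A_{\ell+1}$, inequality (D.1) gives
$$u_{\ell+1}\le\mathbb E\big[1_{A_\ell}(V_{\ell+1}+\beta_2Z_\ell)\big]\le u_\ell-(\gamma-a)\,\nu\,\mathbb P(A_\ell).$$
Thus $\sum_\ell\mathbb P(A_\ell)<\infty$, and so $\mathbb P(\bigcap_\ell A_\ell)=0$. Almost surely, then, some $\ell>k$ satisfies $Z_\ell\le\gamma\nu/\beta_2$, which is (4.8). As there are countably many $k$, this holds for all of them at once. □

## E Proof of Corollary 6

As shown in Section 4.1, condition (4.2) implies that $g_i^k=g_i$ and $H_i^k=H_i$ are constant and that $0\preceq H_i\preceq L_qI$. Hence $y^{k,*}=y^*$ is constant as well.

(a) Assumption 1 holds with $L=L_q$, except possibly for the lower bound on $f$. A translation supplies it. Run (3.1) with the same matrices $H_i$ and the same noise, with initial direction $y^0-y^*$, and with the linear losses
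$$\theta\mapsto\langle g_i-(H_i+\alpha I)y^*,\theta\rangle .$$
By substitution, the local, global and dual variables of this run are $x_i^k-y^*$, $y^k-y^*$ and $\lambda_i^k$. By (3.2), its average loss is identically zero, and so is its Newton direction. This run therefore satisfies Assumption 1 and has the same errors $X_\ell$, so Theorem 5 applies.

(b) The losses are affine, so $H_i=0$ and $\bar g=\alpha y^*$. Averaging (3.1) gives
$$y^\ell-y^*=\frac\rho\gamma\,(y^{\ell-1}-y^*)+\bar\xi^\ell .$$
Take $V_\ell=\frac{\rho^2}\gamma\|y^{\ell-1}-y^*\|^2$ and $a=\alpha+\rho^2/\gamma<\gamma$. Then
$$\mathbb E_\ell[V_{\ell+1}+\beta_2X_\ell]\le a\,\mathbb E_\ell X_\ell=\frac a\gamma V_\ell+a\nu\le V_\ell+a\nu .$$
This is (D.1), and (4.8) follows from Appendix D. □
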